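\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Minimax Sample Complexity of\\ Kernelized Classification Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classification bandit algorithm must decide from noisy evaluations whether an unknown function is at least $h$ on at least a fraction $w$ of its domain, with a margin $\eps$ on $h$. For the Mat\'ern kernel of smoothness $\nu$ in dimension $d$, the known bounds have the order $\eps^{-2-d/\nu}$ of level set estimation. We determine the minimax sample complexity over balls of the reproducing kernel Hilbert space, up to one logarithmic factor outside one borderline case. For $d\geq2$ and $1/2\leq\nu<d$, the exponent of $1/\eps$ is
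\[
3+\frac{3(d-\nu)}{d^2+2\nu d+3d+3\nu},
\]
which never exceeds $10/3$. For $\nu\geq d$ it is $2+d/\nu$. Classification is therefore polynomially easier than level set estimation exactly when $\nu<d$. In that range, every algorithm that certifies individual points is suboptimal, whatever its arm selection policy. Our lower bound holds for all adaptive algorithms and is matched by a non-adaptive one that scans line segments. We also obtain the minimax exponents for H\"older classes and for noise-free evaluations.
\end{abstract}

\section{Introduction}

Some diagnoses depend on how much of a specimen is abnormal, and not on where the abnormal part lies. When the specimen has to be probed point by point, as in Raman microscopy, one hopes to reach a verdict with far fewer measurements than a map would take. \citet{hayashi} formalized this task as Gaussian process classification bandits. From noisy values of a function $f$, one must decide whether $f\geq h$ on at least a fraction $w$ of the domain, with a margin $\eps$ on the threshold $h$. Drawing the map is the level set estimation problem of \citet{gotovos}.

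The algorithm GPCB of Hayashi et al.\ labels points by confidence intervals and stops when enough labels agree. With a suitable arm selection policy, it improves the bound $T(2\eps)$ for level set estimation to $T(\Delta_w+\eps)$ when $\Delta_w>\eps$. Here $\Delta_w$ is the distance from $h$ to the relevant quantile of $f$. The function $T$ is the same in both bounds. For the Mat\'ern kernel of smoothness $\nu$ in dimension $d$, the information gain bound of \citet{vakili} gives $T(\Delta)=\tilde O(\Delta^{-2-d/\nu})$. This leaves open whether classification has a smaller exponent than level set estimation, or only some easy instances.

We settle the question in the standard worst-case model of kernelized bandits, where $f$ is an arbitrary function of bounded norm in the reproducing kernel Hilbert space (RKHS). For $d\geq2$ and $\nu\geq1/2$, the minimax sample complexity is $\eps^{-\kappa+o(1)}$ with
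\begin{equation}\label{eq:matern}
\kappa=
\begin{cases}
3+\dfrac{3(d-\nu)}{d^2+2\nu d+3d+3\nu} & \text{if }\nu<d,\\[2ex]
2+d/\nu & \text{if }\nu\geq d.
\end{cases}
\end{equation}
Except at $(d,\nu)=(2,1/2)$, our upper and lower bounds differ by a single factor $\log(1/\eps)$. The theorems also cover $\nu<1/2$, H\"older classes and noise-free evaluations, and they give the minimax exponent for estimating a quantile of $f$.

\begin{table}[ht]
\centering
\caption{Exponents of $1/\eps$ for Mat\'ern kernels.}
\begin{tabular}{lccccc}
\toprule
$(d,\nu)$ & $(2,\frac12)$ & $(2,\frac32)$ & $(2,\frac52)$ & $(10,\frac32)$ & $(10,\frac52)$\\
\midrule
level set estimation & 6 & 3.33 & 2.8 & 8.67 & 6\\
classification & 3.33 & 3.07 & 2.8 & 3.16 & 3.12\\
\bottomrule
\end{tabular}
\end{table}

The exponent (\ref{eq:matern}) is at most $10/3$ in every dimension, whereas that of level set estimation grows linearly with $d$. The two differ exactly when $\nu<d$. This gain is out of reach of any arm selection policy for GPCB, because certifying individual points already costs $\eps^{-2-d/\nu}$ queries.

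Our algorithm uses the fact that a smooth function cannot cross the threshold without spending some area inside the margin. Area inside the margin makes the decision easier. Hence, on a difficult instance, most crossings are steep. By smoothness, a steep crossing has large values of $|f-h|$ nearby, and large values are cheap to detect. We can therefore guess the sign of $f(x)-h$ by walking away from $x$ until $|f-h|$ becomes large. A multilevel Monte Carlo estimator removes the bias of these guesses. The lower bound uses functions whose large values lie on thin shells in random positions.

\subsection*{Related Work}

Classification bandits were introduced for unrelated arms by \citet{tabata} and extended to Gaussian process priors by \citet{hayashi}. Level set estimation was analyzed by \citet{gotovos}, for RKHS functions by \citet{mason}, and without noise by \citet{bachoc}. The exponent $2+d/\nu$ is also that of the lower bound of \citet{scarlett} for optimization, and Theorem~\ref{th:cert} below adapts their argument. Bayesian designs for the volume of an excursion set were developed by \citet{bect}.

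The same volume is the target of nested simulation. \citet{gh} estimate it to accuracy $\eps$ with $O(\eps^{-2}\log^2(1/\eps))$ samples when the values of $f$ have a bounded density near $h$. \citet{wbhjt} estimate quantiles in infinite-armed bandits, and \citet{wwz} use Mat\'ern kernel regression for quantiles in nested simulation. Both also assume that the distribution of values is regular. Without noise, \citet{kkw} combine a surrogate with importance sampling. Under density assumptions they reach, up to logarithms, the error $n^{-1/2-s/(2d)}$ for H\"older smoothness $s\leq d$. Such assumptions do not hold uniformly over a smoothness ball, since $f$ may have a plateau near $h$. We make none of them.

Several of our tools are classical. Integrating a surrogate and correcting it by sampling goes back to \citet{bakhvalov}, and multilevel estimators are due to \citet{heinrich} and \citet{giles}. Lemma~\ref{lem:margin} is an isoperimetric estimate in the spirit of \citet{degiorgi}. Our lower bound counts rare objects from noisy probes, as \citet{lv} do for mixtures of coins. To our knowledge, the guesses by line scanning, the hidden shells and the resulting noisy exponents for $\nu<d$ are new.

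\section{Problem Settings}

Let $X=[0,1]^d$ with $d\geq2$, and let $|\cdot|$ denote volume, or length on a line. A query at $x\in X$ returns $f(x)$ plus independent $N(0,\sigma^2)$ noise. An algorithm may randomize, choose its queries adaptively and decide when to stop. The unknown $f$ belongs to $\F=\{f:\|f\|\leq B\}$, where $\nu>0$ and the norm is one of the following.
\begin{description}
\item[Mat\'ern class.] The RKHS norm of a Mat\'ern kernel of smoothness $\nu$. It is equivalent to the Sobolev norm of $H^s(X)$ with $s=\nu+d/2$ \citep{wendland}. We put $p=2$.
\item[H\"older class.] The norm of $C^s(X)$ with $s=\nu$. It bounds the derivatives of order at most $k=\lceil s\rceil-1$ and the $(s-k)$-H\"older constants of those of order $k$. We put $p=\infty$.
\end{description}

\begin{problem}[Classification Bandits with Margin $\eps$]\label{prob}
Let $h\in\mathbb R$, $w\in(0,1)$, $\eps>0$ and $\delta\in(0,1/2)$. For every $f\in\F$, with probability at least $1-\delta$, answer ``positive'' if $|\{f\geq h+\eps\}|\geq w$ and ``negative'' if $|\{f<h-\eps\}|>1-w$.
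\end{problem}

There is no margin on $w$. In terms of the quantile $q_w=\sup\{u:|\{f\geq u\}|\geq w\}$, the two cases are $q_w\geq h+\eps$ and $q_w<h-\eps$. We write $\Delta_w=|q_w-h|$ and $g=f-h$.

Let $T^*(\eps)$ be the infimum, over algorithms that solve Problem~\ref{prob}, of the largest expected number of queries on $\F$. We study it as $\eps\to0$. Positive constants $c,C$ may change from line to line. They may depend on the class, $d$, $B$, $w$, $\sigma$ and $\delta$, and in the lower bounds on $h$, but not on $\eps$ or $f$.

The results are expressed through an effective smoothness $\alpha$. Define
\[
\alpha=\begin{cases}\min\{s-\frac12,\frac{2s}3\}&\text{(Mat\'ern)},\\ s&\text{(H\"older)},\end{cases}
\qquad \theta=\min\{1,\alpha\},\qquad \eta=\eps^{1/\theta}.
\]
In both classes, $\alpha\geq d$ if and only if $\nu\geq d$, and
\begin{equation}\label{eq:id}
\theta=\min\Big\{1,s-\frac1p\Big\},\qquad s=\alpha+\frac{\alpha}{\theta p}.
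\end{equation}
With $\Gamma=2\alpha d+3\alpha+d$, the exponents with and without noise are
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}
2+\dfrac{2d}{\alpha(d+1)}&\alpha\leq1,\\[2ex]
3+\dfrac{3(d-\alpha)}{\Gamma}&1\leq\alpha\leq d,\\[2ex]
2+d/\nu&\alpha\geq d,
\end{cases}
\qquad
\kappa_0=\begin{cases}
\dfrac{2d}{\alpha(d+1)}&\alpha\leq1,\\[2ex]
\dfrac{2d}{d+\alpha}&1\leq\alpha\leq d,\\[2ex]
d/\nu&\alpha\geq d.
\end{cases}
\end{equation}
Substituting $\alpha=(2\nu+d)/3$ gives (\ref{eq:matern}).

\section{Proposed Method}

\subsection{Algorithm MLS}

Algorithm MLS (Multilevel Line Scanning) is designed for $\alpha<d$. It uses three basic operations.
\begin{itemize}
\item To \emph{read} $g(x)$ to accuracy $t$, average $\max\{1,\lceil2\sigma^2t^{-2}\log(4R/\delta)\rceil\}$ fresh observations at $x$ and subtract $h$. Here $R$ is the total number of readings, which is known in advance.
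\item To \emph{label} $x$, read $g(x)$ to accuracy $\eps/2$. The label is $1$ if the reading is nonnegative and $0$ otherwise.
\item To \emph{fit} $g$ on an interval or a cube to accuracy $t$, read it to accuracy $t$ on a regular grid with $\lceil s\rceil$ nodes per coordinate. Then form the tensor-product interpolating polynomial.
\end{itemize}

The parameters are a length $L$ with $1/L\in\mathbb N$ and an integer $J\geq0$. For $0\leq j\leq J$, put
\begin{equation}\label{eq:levels}
\ell_j=2^{-j}L,\qquad r_j=\ell_j^\alpha,\qquad u_j=2^jr_j^{1/\theta},\qquad
N_j=\Big\lceil C_0(J+1-j)^2\frac{u_j}{\eta^2}\Big\rceil.
\end{equation}
We will always have $r_J\geq\eps$. The constant $C_0$ and a second constant $K$ are fixed in Appendix~\ref{app:upper}.

Divide $X$ into cubic \emph{cells} of side $L$. Each cell $Q$ receives a uniformly random \emph{anchor} $z_Q\in Q$, which is labeled once. For $x\in Q$ and $z=z_Q$, the \emph{route} of $x$ is the polygonal path with vertices
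\[
v_i=(z_1,\dots,z_i,x_{i+1},\dots,x_d),\qquad i=0,\dots,d.
\]
It leads from $x$ to $z$. Its $i$th \emph{leg} $[v_{i-1},v_i]$ lies on the \emph{chord} $A_i$, the segment of length $L$ that crosses $Q$ through $v_{i-1}$ in direction $i$.

The \emph{guess} $\chi_j(x)\in\{0,1\}$ uses an approximation $\hat g_j$ of $g$ along the route. For $j=0$, this is a fit on $Q$ to accuracy $r_0$, made once per cell. For $1\leq j\leq J$, we cut each chord into $2^j$ closed intervals of length $\ell_j$ and make a fresh fit on each to accuracy $r_j$.

To compute $\chi_j(x)$, walk along the route from $x$ and stop at the first point where $|\hat g_j|\geq Kr_j$. Where two fits meet, either may trigger the stop. The guess is $1$ if the triggering value is positive and $0$ if it is negative. If no stop occurs, the guess is the label of the anchor. Finally, $\chi_{J+1}(x)$ is a fresh label of $x$ itself.

\begin{algorithm}[ht]
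\caption{MLS$(L,J)$}
\begin{algorithmic}[1]
\FOR{each cell $Q$}
\STATE Draw and label the anchor $z_Q$, and fit $g$ on $Q$ to accuracy $r_0$
\ENDFOR
\STATE $\hat V\gets\int_X\chi_0(x)\,dx$ \quad (this needs no further queries)
\FOR{$j=0,\dots,J$}
\STATE Draw $x^{1},\dots,x^{N_j}$ independently and uniformly from $X$
\STATE $\hat V\gets\hat V+N_j^{-1}\sum_{i=1}^{N_j}\big(\chi_{j+1}(x^{i})-\chi_j(x^{i})\big)$
\ENDFOR
\RETURN ``positive'' if $\hat V\geq w$, and ``negative'' otherwise
\end{algorithmic}
\end{algorithm}

Whole chords are measured wherever the walk stops. The queries therefore depend neither on the observations nor on $h$.

\subsection{Choice of Scales for Algorithm MLS}

Apart from a logarithm, a label costs $\eps^{-2}$ queries and a guess of level $j$ costs $2^jr_j^{-2}$. On the hardest instances, the area must be estimated to accuracy $\eta$, and a guess of level $j$ fails with probability of order $u_j$. Table~\ref{tab:scales} balances these quantities. The same scales define the hard instances, and the last row is used only for that purpose.

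\begin{table}[ht]
\centering
\caption{Scales for the upper and lower bounds.}\label{tab:scales}
\begin{tabular}{clccc}
\toprule
row & case & $L$ & $\ell$ & $r$\\
\midrule
1 & $\alpha\leq1$ & $\eta^{2/(d+1)}$ & $\eta$ & $\eps$\\
2 & $1<\alpha<d$, $\sigma>0$ & $\eps^{2(\alpha+2)/\Gamma}$ & $\eps^{2(d+2)/\Gamma}$ & $\ell^\alpha$\\
3 & $1<\alpha<d$, $\sigma=0$ & $\eps^{2/(d+\alpha)}$ & $L$ & $\ell^\alpha$\\
4 & $\alpha\geq d$ & $\eps^{1/\nu}$ & $L$ & $\eps$\\
\bottomrule
\end{tabular}
\end{table}

In every row, $\ell\leq L$ and $\eps\leq r\leq1$. Also $L^{-d}=\eps^{2-\kappa}$ if $\sigma>0$, and $L^{-d}=\eps^{-\kappa_0}$ if $\sigma=0$. Substitution gives
\begin{align}
r=\ell^\alpha\quad\text{and}\quad (L/\ell)\,r^{1/\theta}&=\eta^2L^{-d} &&\text{in rows 1--3},\label{eq:bal1}\\
r^2\ell/L&\leq\eps^2 &&\text{in rows 1, 2 and 4},\label{eq:bal2}
\end{align}
with equality in (\ref{eq:bal2}) in row 2.

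For MLS, we round $L$ up to the reciprocal of an integer. We take $J=\lfloor\log_2(L/\ell)\rfloor$ in row 2, and $J=0$ in rows 1 and 3.

\subsection{Sample Complexity Upper Bounds}

We call the Mat\'ern class with $(d,\nu)=(2,1/2)$ the \emph{borderline class}. It is the only one with $(s,p)=(3/2,2)$.

\begin{theorem}\label{th:upper}
For every class other than the borderline class, and all small $\eps$, a non-adaptive algorithm solves Problem~\ref{prob} with at most $C\eps^{-\kappa}\log(1/\eps)$ queries if $\sigma>0$, and at most $C\eps^{-\kappa_0}$ queries if $\sigma=0$. For $\alpha<d$, MLS is such an algorithm. For the borderline class, the bounds hold with an extra factor $\eps^{-o(1)}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The theorem also yields a gap-dependent bound of the form considered by \citet{hayashi}.

\begin{corollary}\label{cor}
Let $\sigma>0$ and exclude the borderline class. Then $q_w$ can be estimated to within $\eps$, with probability at least $1-\delta$, from $C\eps^{-\kappa}\log^2(1/\eps)$ queries. Moreover, some algorithm solves Problem~\ref{prob} and, with probability at least $1-\delta$, stops within $C\Delta^{-\kappa}\log^2(1/\Delta)$ queries, where $\Delta=\min\{1/2,\Delta_w+\eps\}$.
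\end{corollary}
\begin{proof}
The functions in $\F$ are uniformly bounded. Take $O(1/\eps)$ thresholds, spaced $\eps/2$ apart and extending by at least $\eps$ beyond their range. Apply Theorem~\ref{th:upper} to all of them with the same data, margin $\eps/2$ and error probability $1/3$. Majority votes over $O(\log(1/(\eps\delta)))$ independent runs make all answers valid with probability at least $1-\delta$. The largest threshold with answer ``positive'' is then within $\eps$ of $q_w$.

For the second claim, compute estimates $\hat q_i$ with accuracy $2^{-i}$ and error probability $2^{-i}\delta$, for $i=1,2,\dots$. Stop when $|\hat q_i-h|>2^{-i}$ or $2^{-i}<\eps$, and answer by the sign of $\hat q_i-h$. If all estimates are accurate, the answer is valid and the procedure stops once $2^{-i}<\max\{\Delta_w/2,\eps\}$. Summing the costs gives the bound.
\end{proof}

\section{Sample Complexity Lower Bounds}

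In this section we assume $\|h\|<B$, where $h$ is viewed as a constant function. This always holds for $h=0$.

\begin{theorem}\label{th:lower}
For every class and all small $\eps$, $T^*(\eps)\geq c\,\eps^{-\kappa}$ if $\sigma>0$, and $T^*(\eps)\geq c\,\eps^{-\kappa_0}$ if $\sigma=0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

An estimate of $q_w$ to within $\eps/2$ solves Problem~\ref{prob}, so the exponent in Corollary~\ref{cor} is optimal as well.

The hard instances have a plateau slightly below $h$. Scattered on it are balls of radius about $L$ on which $f$ is slightly above $h$, and the answer depends on their number. Gentle slopes around the balls would put too much area inside the margin. Each ball is therefore surrounded by a shell of width $\ell$, in which $f$ dips and rises by $r$ and so crosses $h$ steeply. The shell is easy to measure but hard to find. By (\ref{eq:bal2}), a query that ignores its position learns no more from the shell than from the ball.

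The last theorem applies to level set estimation. It also applies to GPCB with any arm selection policy and any confidence intervals that are valid over $\F$.

\begin{theorem}\label{th:cert}
Let $\sigma>0$ and $\delta<w/(1+w)$. Suppose that for every $f\in\F$, with probability at least $1-\delta$, an algorithm returns one of the following:
\begin{itemize}
\item a set $\hat H\subset\{f\geq h-\eps\}$ with $|\hat H|\geq w$, marked as high;
\item a set $\hat L\subset\{f<h+\eps\}$ with $|\hat L|>1-w$, marked as low.
\end{itemize}
Then, for small $\eps$, it makes at least $c\,\eps^{-2-d/\nu}$ queries in expectation on the constant function $h+2\eps$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cert}.
\end{proof}

\section{Conclusion and Future Work}

We determined the minimax exponent of classification bandits for Mat\'ern and H\"older classes in every dimension $d\geq2$. When $\nu\geq d$, a verdict on the area has the same exponent as a map of the level set. When $\nu<d$, it is polynomially cheaper, provided that one gives up certifying individual points. Outside the borderline class, adaptivity saves at most a logarithmic factor in the worst case.

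We do not know whether that logarithm is needed, and we have not tracked how the constants grow with $d$. Our lower bounds are worst-case statements and do not determine the average cost under a Gaussian process prior. The practical performance of line scanning remains to be tested.

\begin{thebibliography}{99}
\bibitem[Bachoc et al.(2021)]{bachoc} Bachoc, F., Cesari, T., Gerchinovitz, S., 2021. The sample complexity of level set approximation. AISTATS.
\bibitem[Bakhvalov(1959)]{bakhvalov} Bakhvalov, N.S., 1959. On the approximate calculation of multiple integrals. English translation in J. Complexity 31 (2015).
\bibitem[Bect et al.(2012)]{bect} Bect, J., Ginsbourger, D., Li, L., Picheny, V., Vazquez, E., 2012. Sequential design of computer experiments for the estimation of a probability of failure. Stat. Comput. 22.
\bibitem[De Giorgi(1957)]{degiorgi} De Giorgi, E., 1957. Sulla differenziabilit\`a e l'analiticit\`a delle estremali degli integrali multipli regolari. Mem. Accad. Sci. Torino 3.
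\bibitem[Dupont and Scott(1980)]{ds} Dupont, T., Scott, R., 1980. Polynomial approximation of functions in Sobolev spaces. Math. Comp. 34.
\bibitem[Giles(2008)]{giles} Giles, M.B., 2008. Multilevel Monte Carlo path simulation. Oper. Res. 56.
\bibitem[Giles and Haji-Ali(2019)]{gh} Giles, M.B., Haji-Ali, A.-L., 2019. Multilevel nested simulation for efficient risk estimation. SIAM/ASA J. Uncertain. Quantif. 7.
\bibitem[Gotovos et al.(2013)]{gotovos} Gotovos, A., Casati, N., Hitz, G., Krause, A., 2013. Active learning for level set estimation. IJCAI.
\bibitem[Hayashi et al.(2022)]{hayashi} Hayashi, T., Ito, N., Tabata, K., Nakamura, A., Fujita, K., Harada, Y., Komatsuzaki, T., 2022. Gaussian process classification bandits. arXiv:2212.13157.
\bibitem[Heinrich(2001)]{heinrich} Heinrich, S., 2001. Multilevel Monte Carlo methods. Large-Scale Scientific Computing, LNCS 2179.
\bibitem[Kohler et al.(2014)]{kkw} Kohler, M., Krzy\.zak, A., Walk, H., 2014. Nonparametric recursive quantile estimation. Statist. Probab. Lett. 93.
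\bibitem[Lee and Valiant(2021)]{lv} Lee, J.C.H., Valiant, P., 2021. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. SODA.
\bibitem[Mason et al.(2021)]{mason} Mason, B., Camilleri, R., Mukherjee, S., Jamieson, K., Nowak, R., Jain, L., 2021. Nearly optimal algorithms for level set estimation. arXiv:2111.01768.
\bibitem[Scarlett et al.(2017)]{scarlett} Scarlett, J., Bogunovic, I., Cevher, V., 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT.
\bibitem[Tabata et al.(2021)]{tabata} Tabata, K., Nakamura, A., Komatsuzaki, T., 2021. Classification bandits: Classification using expected rewards as imperfect discriminators. PAKDD Workshops.
\bibitem[Triebel(1978)]{triebel} Triebel, H., 1978. Interpolation Theory, Function Spaces, Differential Operators. North-Holland.
\bibitem[Vakili et al.(2021)]{vakili} Vakili, S., Khezeli, K., Picheny, V., 2021. On information gain and regret bounds in Gaussian process bandits. AISTATS.
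\bibitem[Wang et al.(2022)]{wbhjt} Wang, Y., Baharav, T.Z., Han, Y., Jiao, J., Tse, D., 2022. Beyond the best: Estimating distribution functionals in infinite-armed bandits. NeurIPS.
\bibitem[Wang et al.(2024)]{wwz} Wang, W., Wang, Y., Zhang, X., 2024. Smooth nested simulation: Bridging cubic and square root convergence rates in high dimensions. Management Sci. 70.
\bibitem[Wendland(2005)]{wendland} Wendland, H., 2005. Scattered Data Approximation. Cambridge University Press.
\end{thebibliography}

\appendix

\section{Properties of the Function Classes}

For an interval or a cube $A$, let $[u]_A$ be the highest-order seminorm of $H^s(A)$ or $C^s(A)$, taken in the dimension of $A$. For fractional Sobolev spaces, this is the Gagliardo seminorm of the derivatives of order $\lfloor s\rfloor$. It increases with $A$ and vanishes on constants, so $[g]_A=[f]_A$. All functions in $\F$ are continuous. We use four standard facts \citep{ds,triebel}.

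\begin{description}
\item[(F1) Restriction.] Let $p=2$. If sets $A_i\subset A$ of the same dimension as $A$ do not overlap, then $\sum_i[u]_{A_i}^2\leq[u]_A^2$. If $\Lambda$ is the unit segment that crosses $X$ in a fixed coordinate direction through a uniform point, then $\E\|f\|_{H^s(\Lambda)}^2\leq C\|f\|^2$. The latter follows by extending $f$ to $\mathbb R^d$ and applying Plancherel's theorem. For $p=\infty$, every restriction has norm at most $C\|f\|$.

\item[(F2) Polynomial interpolation.] Let $A$ have dimension $k\in\{1,d\}$ and side $\ell$. If the node values have errors at most $t$, the fitted polynomial $\hat g$ satisfies
\[
\sup_A|\hat g-g|\leq C\big(\ell^{s-k/p}[g]_A+t\big).
\]
This is the Bramble--Hilbert lemma with the Sobolev embedding, or Taylor's theorem, after rescaling.

\item[(F3) Continuity on a line.] Suppose $(s,p)\neq(3/2,2)$. If an interval $I$ satisfies $\sup_I|u|\leq t$ and $|I|^{s-1/p}[u]_I\leq t$, then
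\[
|u(a)-u(b)|\leq Ct\,\big(|a-b|/|I|\big)^\theta\qquad(a,b\in I).
\]
This is the embedding into $\theta$-H\"older functions on the unit interval, after rescaling.

\item[(F4) Norms of thin profiles.] Let $\ell\leq1$ and let $u$ be smooth, with $|\partial^\beta u|\leq C_\beta r\ell^{-|\beta|}$ for all multi-indices $\beta$. If $\nabla u$ is supported on a set of volume $V$, then
\[
\|u\|\leq C\big(r+V^{1/p}r\ell^{-s}\big).
\]
For $p=\infty$, apply the interpolation inequality to $u$. For $p=2$ we have $s>1$, and we bound $\|\partial_iu\|_{H^{s-1}}$ by interpolating between $L^2$ and $H^{\lceil s\rceil}$.
\end{description}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

In the two lemmas below, $\alpha<d$ and the class is not the borderline one.

A reading exceeds its stated accuracy with probability at most $\delta/(2R)$. We analyze the run of MLS in which every reading error is clipped to its stated accuracy. This run agrees with the real one with probability at least $1-\delta/2$. Its errors remain independent of each other and of the query points. In it, every point with $g>\eps/2$ gets label $1$, and every point with $g<-\eps/2$ gets label $0$.

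We treat the positive case $|\{g\geq\eps\}|\geq w$. The negative case follows on replacing $g$ by $-g$ and $w$ by $1-w$, and exchanging the two labels. For $x$ uniform on $X$, define
\[
G=\PP(\chi_{J+1}(x)=1)-w,\qquad W=\{\eps/2<g<\eps\}.
\]

We use the following observation twice. Suppose a path with at most $d$ legs joins a point where $g\leq\eps/2$ and a point where $g\geq\eps$. By continuity, it has a subpath with interior in $W$ and end values $\eps/2$ and $\eps$. Hence one of its legs contains a segment $[a,b]$ with
\begin{equation}\label{eq:cross}
(a,b)\subset W,\qquad |g(a)-g(b)|\geq\frac{\eps}{2d}.
\end{equation}

\begin{lemma}\label{lem:margin}
We have $|W|\leq\PP(\chi_{J+1}(x)=1,\ g(x)<\eps)\leq G$ and $G\geq c\eta$.
\end{lemma}
\begin{proof}
Every point of $W$ and every point of $\{g\geq\eps\}$ has label $1$. The second set has volume at least $w$. This proves the first two inequalities.

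For the last one we may assume $G<(1-w)/2$. Then
\[
|\{g\leq\eps/2\}|\geq\PP(\chi_{J+1}(x)=0)=1-w-G\geq(1-w)/2.
\]
Draw two independent uniform points of $X$ and join them by changing one coordinate at a time. Extend the legs to unit segments $\Lambda_1,\dots,\Lambda_d$ across $X$. Each $\Lambda_i$ passes through a uniform point of $X$.

With probability at least $p_0=w(1-w)/2$, the first point has $g\geq\eps$ and the second has $g\leq\eps/2$. Apply (F1), Markov's inequality and (F3) to $f$. With probability at least $1-p_0/2$, we get $|g(a)-g(b)|\leq C|a-b|^\theta$ on every $\Lambda_i$. When both events occur, the segment in (\ref{eq:cross}) has length at least $c\eta$. By Fubini's theorem,
\[
d\,|W|=\sum_{i=1}^d\E|W\cap\Lambda_i|\geq\frac{p_0}2\,c\eta.
\]
Since $G\geq|W|$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:guess}
There is a constant $K$ such that, for $0\leq j\leq J$,
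\[
\PP\big(\chi_j(x)\neq\chi_{J+1}(x)\big)\leq C\,u_j\,\frac G\eta.
\]
The probability is over the uniform point $x$, the anchors and the readings.
\end{lemma}
\begin{proof}
Let $Q$ be the cell of $x$. Given $Q$, the points $x$ and $z_Q$ are independent and uniform in $Q$. Hence every vertex $v_i$ of the route is uniform on $X$. We first remove two bad events.

\emph{Ambiguous labels.} Let $E_1$ be the event that $x$ or $z_Q$ has label $1$ although $g<\eps$ there. By Lemma~\ref{lem:margin}, $\PP(E_1)\leq2G$. Since $r_j\geq\eps$, we have $u_j\geq\eta$, and so $\PP(E_1)\leq2u_jG/\eta$.

\emph{Rough chords and cells.} Let $E_2$ be the event that
\[
\ell_j^{s-1/p}[g]_{A_i}>C_1r_j\ \text{ for some } i,
\qquad\text{or}\qquad j=0\ \text{ and }\ L^{s-d/p}[g]_Q>C_1r_0.
\]
For $p=\infty$ we have $r_j=\ell_j^s$, so $E_2$ is empty for a large constant $C_1$. For $p=2$, take $C_1=1$. The chord $A_i$ is a uniform choice among the $1/L$ chords on a uniformly placed unit segment. Thus (F1) gives $\E[g]_{A_i}^2\leq CL$, and likewise $\E[g]_Q^2\leq CL^d$. By Markov's inequality and (\ref{eq:id}),
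\[
\PP(E_2)\leq CL\,\ell_j^{2s-1}r_j^{-2}=C\,2^j\ell_j^{2s-2\alpha}=C\,2^j\ell_j^{\alpha/\theta}=Cu_j.
\]
This is at most $Cu_jG/\eta$ by Lemma~\ref{lem:margin}.

\emph{A wrong guess forces a crossing.} Outside $E_2$, (F2) gives $|\hat g_j-g|\leq C_2r_j$ along the route. Put $K=C_2+1$, and let $y$ be the point where the walk ends. Before $y$ we have $|g|\leq(K+C_2)r_j$. If a stop was triggered at $y$, then $|g(y)|\geq r_j\geq\eps$ and the guess agrees with the sign of $g(y)$. Otherwise $y=z_Q$ and the guess is its label.

Attach the value $\chi_{J+1}(x)$ to $x$ and the value $\chi_j(x)$ to $y$. Outside $E_1\cup E_2$, at both points, the value $1$ implies $g\geq\eps$ and the value $0$ implies $g\leq\eps/2$. If the two values differ, the walked part $P$ of some leg $i$ therefore contains a segment $[a,b]$ satisfying (\ref{eq:cross}). The interval $P$ has $v_{i-1}$ as an endpoint, and $0<|P|\leq L$. By continuity, $|g|\leq(K+C_2)r_j$ on all of $P$.

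\emph{The crossing is long.} Let $t=\min\{|P|,\ell_j\}$, so that $t\geq2^{-j}|P|$. If $|a-b|\leq t$, choose an interval $I$ of length $t$ with $[a,b]\subset I\subset P$. Since $E_2$ does not occur, $|I|^{s-1/p}[g]_I\leq C_1r_j$. Then (F3) gives
\[
\frac{\eps}{2d}\leq Cr_j\Big(\frac{|a-b|}t\Big)^\theta,
\qquad\text{that is,}\qquad |a-b|\geq c\,t\,(\eps/r_j)^{1/\theta}.
\]
The last inequality also holds if $|a-b|>t$, because $r_j\geq\eps$. In both cases,
\[
\frac{|W\cap P|}{|P|}\geq c\,2^{-j}(\eps/r_j)^{1/\theta}=\frac{c\eta}{u_j}.
\]

So the one-dimensional Hardy--Littlewood maximal function of $\mathbf 1_W$ in direction $i$ is at least $c\eta/u_j$ at $v_{i-1}$. The weak-type inequality on each line, with Fubini's theorem, shows that this maximal function is at least $\lambda$ on a set of volume at most $2|W|/\lambda$. Since $v_{i-1}$ is uniform on $X$, a union bound over the legs gives
\[
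\PP\big(\{\chi_j(x)\neq\chi_{J+1}(x)\}\setminus(E_1\cup E_2)\big)\leq C|W|\frac{u_j}\eta\leq Cu_j\frac G\eta.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:upper}.}
First let $\alpha<d$ and exclude the borderline class.

\emph{Correctness.} Condition on the anchors, their labels and the cell fits. The expectations of the levels telescope, so the conditional mean of $\hat V$ is $\PP(\chi_{J+1}(x)=1)=w+G$. This does not depend on the conditioning, and the sampled differences are conditionally independent.

The numbers $u_j=L\ell_j^{\alpha/\theta-1}$ do not increase with $j$. Comparing both $\chi_j$ and $\chi_{j+1}$ with $\chi_{J+1}$ and using the two lemmas, we obtain
\[
\Var\hat V\leq\sum_{j=0}^J\frac{\PP(\chi_{j+1}(x)\neq\chi_j(x))}{N_j}
\leq\frac{CG\eta}{C_0}\sum_{j=0}^J\frac1{(J+1-j)^2}\leq\frac{CG^2}{C_0}.
\]
For large $C_0$, Chebyshev's inequality gives $\PP(\hat V<w)\leq\delta/2$. Together with the clipping event, the error probability is at most $\delta$. Neither $K$ nor $C_0$ depends on $h$.

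\emph{Number of queries.} By Table~\ref{tab:scales}, (\ref{eq:bal1}) and the equality in (\ref{eq:bal2}) for row 2, our choices of $L$ and $J$ satisfy
\[
r_J\geq\eps,\qquad u_J/\eta^2\leq CL^{-d},\qquad 2^Jr_J^{-2}\leq C\eps^{-2}.
\]
Also $u_j/\eta^2\geq1$, so rounding $N_j$ up costs only a constant factor.

If $\sigma=0$, then $J=0$. The number of queries is at most $C(L^{-d}+N_0)\leq C\eps^{-\kappa_0}$.

If $\sigma>0$, then $R$ is polynomial in $1/\eps$. The number of queries is at most $C\log(1/\eps)$ times
\[
L^{-d}\eps^{-2}+\frac{u_J}{\eta^2}\,\eps^{-2}+\sum_{j=0}^J(J+1-j)^2\,\frac{u_j2^jr_j^{-2}}{\eta^2}.
\]
The quantity $u_j2^jr_j^{-2}=L^2\ell_j^{\alpha/\theta-2\alpha-2}$ at least doubles with each step in $j$. The sum is therefore at most a constant times its last term. The whole expression is at most $CL^{-d}\eps^{-2}\leq C\eps^{-\kappa}$.

\emph{The case $\alpha\geq d$.} Use cells of side comparable to $c\eps^{1/\nu}$, and fit $g$ on each to accuracy $c\eps$. Since $s-d/p=\nu$, (F2) gives $\sup_X|\hat g-g|\leq\eps$ with probability at least $1-\delta$, if $c$ is small. Answer ``positive'' if and only if $|\{\hat g\geq0\}|\geq w$. This takes $C\eps^{-d/\nu}$ readings, which gives both bounds.

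\emph{The borderline class.} It is contained in a ball of the Mat\'ern class of every smoothness $\nu'<1/2$. The exponents (\ref{eq:kappa}) are continuous in the smoothness, so we let $\nu'\uparrow1/2$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We work at a scale $\bar\eps$, which will be a large constant multiple of $\eps$. In this appendix, $\eta$, $L$, $\ell$ and $r$ are computed with $\bar\eps$ in place of $\eps$. Put $m=\eta^2L^{-2d}$ in rows 1--3 of Table~\ref{tab:scales}, and $m=1$ in row 4. Then
\begin{equation}\label{eq:cond}
1\leq m\leq L^{1-d},\qquad
(mL^{d-1}\ell)^{1/p}\,r\ell^{-s}=1,\qquad
\eta+mL^{d-1}\frac{\ell\bar\eps}{r}\leq2\sqrt m\,L^d.
\end{equation}
To check this in rows 1--3, note that (\ref{eq:bal1}) gives $mL^{d-1}\ell=r^{1/\theta}\leq\ell$. It also gives $\eta^2L^{-d}\geq\eta$, and hence $m\geq1$. The middle identity is (\ref{eq:id}). In the last inequality, both terms on the left equal $\eta=\sqrt mL^d$. In row 4, use $s-d/p=\nu$ and $\eta=\bar\eps\leq L^d$.

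\paragraph{Profiles.} Fix smooth odd functions $\phi_1,\phi_2$ that are nonnegative on $[0,\infty)$. We require $\phi_1(t)=1$ for $t\geq1/2$, $\phi_2(t)=t$ for $|t|\leq1/2$, and $\phi_2(t)=0$ for $|t|\geq1$. Define
\[
\Phi_{r,\ell}(t)=\bar\eps\,\phi_1(t/\ell)+r\,\phi_2(t/\ell).
\]
This function is odd, equals $\bar\eps$ for $t\geq\ell$, and satisfies
\begin{equation}\label{eq:steep}
\Phi_{r,\ell}(t)\geq\min\{\bar\eps,\ rt/\ell\}\qquad(t\geq0).
\end{equation}
Let $a=(1-w)/4$. Put $\Phi_0=\Phi_{\bar\eps,a\eta}$ in row 1, and $\Phi_0=\Phi_{1,a}$ in the other rows.

\paragraph{A random function.} Pack $N=\lfloor a/(8L)\rfloor^d$ cubes of side $8L$ into $[1-a,1]^d$. By (\ref{eq:cond}), $\rho=m/N\leq1/2$ for small $\bar\eps$. For each cube $i$, independently draw $\xi_i\sim\mathrm{Bernoulli}(\rho)$ and a point $y_i$ uniform in the concentric cube of side $L$. Let
\[
b_y(x)=\bar\eps+\Phi_{r,\ell}(2L-|x-y|).
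\]
The function $b_{y_i}$ is smooth and supported inside cube $i$. Outside the shell $\big||x-y_i|-2L\big|\leq\ell$, it equals $0$ or $2\bar\eps$.

Let $\upsilon$ be the volume of a ball of radius $2L$, and put $w'=w-m\upsilon$. By (\ref{eq:cond}), $w'>0$ for small $\bar\eps$. Define
\[
\psi(x)=\Phi_0(w'-x_1)+\sum_{i=1}^N\xi_ib_{y_i}(x),\qquad
S=\sum_{i=1}^N\xi_i,\qquad Z=\frac{S-m}{\sqrt m}.
\]

\begin{lemma}\label{lem:family}
We have $|\{\psi>0\}|=w+Z\sqrt m\,\upsilon$. For each $M\geq1$ there is a constant $C_M$ such that, whenever $|Z|\leq M$ and $0<\lambda<1$,
\[
\|\psi\|\leq C_M,\qquad |\{|\psi|\leq\lambda\bar\eps\}|\leq C_M\lambda\sqrt m\,\upsilon.
\]
\end{lemma}
\begin{proof}
The first term of $\psi$ equals $-\bar\eps$ on all the cubes. On a cube with $\xi_i=1$, we thus have $\psi(x)=\Phi_{r,\ell}(2L-|x-y_i|)$. By (\ref{eq:steep}), $\{\psi>0\}$ is the disjoint union of the slab $\{x_1<w'\}$ and $S$ balls of radius $2L$. This proves the first claim.

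Suppose $|Z|\leq M$. Then $S\leq(M+1)m$, since $m\geq1$. The shells have total volume at most $C(M+1)mL^{d-1}\ell$. By (F4) and (\ref{eq:cond}), the sum in $\psi$ has bounded norm. The first term has bounded derivatives in rows 2--4. In row 1, (F4) bounds its norm by $C(\bar\eps+\bar\eps\eta^{1/p-s})$, which is bounded because $\theta=s-1/p$ there.

By (\ref{eq:steep}), the set $\{|\psi|\leq\lambda\bar\eps\}$ is covered by a slab of half-width $\lambda\eta$ and $S$ shells of half-width $\lambda\ell\bar\eps/r$. The last inequality of (\ref{eq:cond}) bounds their volume as claimed.
\end{proof}

\begin{lemma}\label{lem:info}
Let an algorithm make at most $n$ queries to $f=h+c_0\psi$, where $0<c_0\leq1$. Let $\mathcal H$ be its history, including its internal randomness. Then
\[
\Var\big(\E[Z\mid\mathcal H]\big)\leq
\begin{cases}C\bar\eps^2n/N&\text{if }\sigma>0,\\ Cn/N&\text{if }\sigma=0.\end{cases}
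\]
\end{lemma}
\begin{proof}
Given the past, an observation depends on at most one of the pairs $(\xi_i,y_i)$. By induction on the queries, these pairs remain independent given $\mathcal H$. Put $\pi_i=\E[\xi_i\mid\mathcal H]$. The law of total variance gives
\begin{equation}\label{eq:sum}
\Var\big(\E[S\mid\mathcal H]\big)
=\sum_i\big(\Var\xi_i-\E\Var(\xi_i\mid\mathcal H)\big)=\sum_i\Var\pi_i.
\end{equation}

Fix $i$. Let $P_0$ and $P_1$ be the laws of $\mathcal H$ given $\xi_i=0$ and $\xi_i=1$, with densities $q_0,q_1$ with respect to a common measure. Bayes' formula and $\rho\leq1/2$ give
\[
\Var\pi_i=\rho^2(1-\rho)^2\int\frac{(q_1-q_0)^2}{(1-\rho)q_0+\rho q_1}
\leq\rho\int\frac{(q_1-q_0)^2}{q_0+q_1}\leq2\rho D_i,
\]
where $D_i=\int(\sqrt{q_1}-\sqrt{q_0})^2$. Let $n_i$ be the number of queries in the interior of cube $i$.

Suppose $\sigma>0$. A fixed point lies in the shell around $y_i$ with probability at most $C\ell/L$. By (\ref{eq:bal2}), for every $x$,
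\[
\E\,b_{y_i}(x)^2\leq4\bar\eps^2+Cr^2\ell/L\leq C\bar\eps^2.
\]
Given $\xi_i=0$, the query points $x^{1},x^{2},\dots$ are independent of $y_i$. Apply the convexity of the Kullback--Leibler divergence over $y_i$ and the other pairs, and then its chain rule. This gives
\[
D_i\leq\mathrm{KL}(P_0\|P_1)
\leq\frac{c_0^2}{2\sigma^2}\,\E\Big[\sum_tb_{y_i}(x^{t})^2\Bigm|\xi_i=0\Big]
\leq C\bar\eps^2\,\E[n_i\mid\xi_i=0].
\]

Suppose $\sigma=0$. The runs with $\xi_i=0$ and $\xi_i=1$ can be coupled to agree until cube $i$ is queried. Hence $D_i\leq2\,\mathrm{TV}(P_0,P_1)\leq2\,\E[n_i\mid\xi_i=0]$.

In both cases, $\sum_i\E[n_i\mid\xi_i=0]\leq\sum_i\E n_i/(1-\rho)\leq2n$. Insert these bounds in (\ref{eq:sum}) and divide by $m=\rho N$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:lower}.}
Take an algorithm that solves Problem~\ref{prob} with at most $T$ expected queries on every $f\in\F$. Fix $\delta_1\in(\delta,1/2)$, and force the algorithm to answer after at most $n=\lceil T/(\delta_1-\delta)\rceil$ queries. By Markov's inequality, its error probability on $\F$ is then at most $\delta_1$. Encode its answer as $Y\in\{-1,1\}$, with $1$ for ``positive''.

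Put $\beta=1-2\delta_1$, and choose constants in the following order:
\[
M=\frac{48}\beta,\qquad
c_0=\min\Big\{1,\frac{B-\|h\|}{C_M}\Big\},\qquad
\lambda=\min\Big\{\frac12,\frac1{MC_M}\Big\}.
\]
Set $\bar\eps=\eps/(c_0\lambda)$ and run the algorithm on $f=h+c_0\psi$.

Consider the event $E=\{1/M<|Z|\leq M\}$. On $E$, Lemma~\ref{lem:family} gives $f\in\F$ and
\[
|\{|f-h|\leq\eps\}|\leq\sqrt m\,\upsilon/M<|Z|\sqrt m\,\upsilon.
\]
Since $|\{f>h\}|=w+Z\sqrt m\,\upsilon$, the instance is positive if $Z>0$ and negative if $Z<0$. Therefore $\E[YZ\mid f]\geq\beta|Z|$ on $E$.

The moments of the binomial law give $1/2\leq\E Z^2\leq1$ and $\E Z^4\leq3+1/m\leq4$. By H\"older's inequality,
\[
\E|Z|\geq\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\geq\frac16.
\]
Also $\E[|Z|\mathbf 1_{E^c}]\leq1/M+\E Z^2/M\leq2/M$. Hence
\[
\E[YZ]\geq\beta\,\E|Z|-2\,\E[|Z|\mathbf 1_{E^c}]\geq\frac\beta6-\frac4M=\frac\beta{12}.
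\]

On the other hand, $Y$ is a function of $\mathcal H$ and $\E Z=0$. The Cauchy--Schwarz inequality gives $(\E[YZ])^2\leq\Var(\E[Z\mid\mathcal H])$. By Lemma~\ref{lem:info}, $n\geq cN\bar\eps^{-2}$ if $\sigma>0$, and $n\geq cN$ if $\sigma=0$. Since $N\geq cL^{-d}$ and $\bar\eps$ is a constant multiple of $\eps$, these bounds are $c\eps^{-\kappa}$ and $c\eps^{-\kappa_0}$. \qed

\section{Proof of Theorem~\ref{th:cert}}\label{app:cert}

Divide $X$ into $N=L^{-d}$ cells of side $L$. Let $\varphi_i$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It equals $1$ on cell $i$ and vanishes outside the concentric cube of side $3L$. Put
\[
f_0=h+2\eps,\qquad f_i=f_0-4\eps\varphi_i.
\]
By (F4), $\|f_i-h\|\leq C\eps L^{-\nu}$. So all these functions lie in $\F$ when $L$ is comparable to a large constant times $\eps^{1/\nu}$.

Let $\PP_i$ be the law of the run on $f_i$. Let $E_i$ be the event that the algorithm returns a high set meeting cell $i$ in positive volume. On that cell $f_i=h-2\eps$, so $\PP_i(E_i)\leq\delta$. For $f_0$ no low set is valid, and a valid high set meets at least $wN$ cells. Hence $N^{-1}\sum_i\PP_0(E_i)\geq w(1-\delta)$.

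Let $T$ be the expected number of queries on $f_0$, which we may assume finite. Each point lies in a bounded number of the supports, so $\sum_i\mathrm{KL}(\PP_0\|\PP_i)\leq C\eps^2T$. Pinsker's and Jensen's inequalities give
\[
0<w(1-\delta)-\delta\leq\frac1N\sum_{i=1}^N\big(\PP_0(E_i)-\PP_i(E_i)\big)\leq\sqrt{C\eps^2T/N}.
\]
Thus $T\geq cN\eps^{-2}\geq c\,\eps^{-2-d/\nu}$. \qed

\end{document}
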